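# Hiding in a Fading Crowd: Sharp Privacy Leakage of Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning over the air, the server observes only a faded and noisy sum of the gradients of $N$ clients. Zhu, Das, Xie, Pappas, and Yang bounded the mutual information between one gradient and this sum by $O(1/N)$. Their bound has an unspecified leading constant and treats the entries of a faded gradient as independent. This paper determines the mutual information up to a second-order remainder. There are three findings. (1) Sharp Leakage: Client $n$ leaks $\frac12\mu_c^2\operatorname{tr}(\Sigma^{-1}K_n)$ nats, where $\mu_c$ is the mean channel gain and $K_n$, $\Sigma$ are the covariances of its gradient and of the received signal. For comparable clients in dimension $d$, the error is $O(d^2/N^2)$ once $N$ exceeds $d$ by a logarithmic factor. (2) Masking by Fading: The formula holds for heterogeneous, possibly discrete gradients with dependent entries and finite fourth moments, and it covers noiseless receivers. Unknown scalar fading supplies all the smoothness that is needed. (3) Optimality: The order of the remainder cannot be lowered, and the required number of clients is optimal up to the logarithm. Under ideal power control, heterogeneous clients may leak a constant amount at every $N$.

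## I. Introduction

Federated learning (FL) trains a shared model from gradients that clients compute on their own data [2]. In a wireless network, the clients can transmit simultaneously in analog form and let the channel add their signals [3], even without inverting their instantaneous channel gains [4]. Individual gradients can expose training samples [5], so it matters how much of each one can be inferred from the sum.

Mutual information (MI) is a common measure of this exposure. Zhan [6] obtained $O(1/N)$ bounds for over-the-air estimation in Gaussian and Bernoulli models. Elkordy et al. [7] obtained this rate for secure aggregation of identically distributed gradients that are uniformly log-concave or have independent entries after whitening. Their analysis is reused in [8]. Zhu et al. [1, Theorem 1] carried it to heterogeneous clients on a fading channel, and stated that the leakage in one round is at most

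$$
\frac{C_{\bar g}\,d^*}{N-1}+\frac12\sum_{i=1}^{d^*}\log\frac{\sum_{n=1}^{N}\sigma_{n,i}^2+\sigma_z^2}{\sum_{n=1}^{N-1}\sigma_{n,i}^2+\sigma_z^2}. \tag{1}
$$

Here $d^*$ is a common rank of the gradient covariances, $\sigma_z^2$ is the noise variance, and $C_{\bar g}$ is an unspecified constant tied to fourth moments. The $\sigma_{n,i}^2$ are the variances of the entries of the faded gradients, and these entries are taken to be independent.

The proofs in [1] and [7] write the MI as a difference of two entropies and apply an entropic central limit theorem [9], [10]. The error of that theorem has order $d/N$, as large as the leakage itself, so the leading constant is lost. The recent dimension-free theorem of Maitre [11] permits dependent entries for identically distributed summands with a Poincaré inequality, but its error is also of order $1/N$. Moreover, these theorems require summands with densities. A mini-batch gradient from a given dataset takes finitely many values, so its faded version lies on finitely many lines, and all its entries share one gain. We therefore ask: *How much does a client leak when its gradient has an arbitrary distribution, different from those of the other clients?*

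Our answer is that, in a large system, the leakage depends only on first and second moments. Expressions of this kind are known for weak signals in Gaussian or almost Gaussian noise [12] and for membership inference on an empirical mean [13]. Our contribution is to prove one, with a dimension-free remainder, when the masking signal is a sum of arbitrary faded gradients. The closest result on such sums that we know is the entropic central limit theorem of Bubeck and Ganguly [14], which treats deterministic vectors with random scalar weights that have a spectral gap.

The results are as follows.

- We prove a two-sided, non-asymptotic formula for the leakage of each client, and of any secret that the client holds. For comparable clients, it multiplies the logarithmic term of (1) by a factor of at most $\pi/4$ under Rayleigh fading, and replaces the term $C_{\bar g}d^*/(N-1)$ by $O(d^2/N^2)$. Independent entries and equal ranks are not needed.
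- We bound the leakage of a dataset over many rounds, even against a server that knows all other datasets.
- We give four examples that delimit the formula. One shows that moment conditions alone cannot make the leakage of heterogeneous clients vanish, so some assumption on the fading is unavoidable.

*Notations:* Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, $\mathbf I$ for the identity matrix, and $\preceq$ for the semidefinite order. The relative entropy between the laws of $X$ and $Y$ is $D(X\|Y)$, and $h_b$ is the binary entropy. The letter $C$ denotes positive constants that depend only on the fading law and may change from line to line.

## II. System Model

### A. Setting

We use the model of [1]. Client $n\in[N]=\{1,\dots,N\}$ owns a dataset $\mathcal D_n$. In each round it receives the global model, runs local steps on random mini-batches, and obtains an accumulated gradient $g_n$. Except in Corollary 2, we fix one round and work conditionally on the earlier aggregates.

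**Assumption 1 (Gradients).** *The vectors $g_1,\dots,g_N$ are independent, and $\mathbb E\|g_n\|^4<\infty$.*

Both conditions are also used in [1]. Independence is exact if the datasets are fixed or each round uses fresh data. When random datasets are reused, earlier aggregates can couple them; Corollary 2 covers that case.

Write $K_n=\operatorname{Cov}(g_n)$, $M_n=\mathbb E[g_ng_n^\top]$, and $\bar M=\frac1N\sum_nM_n$. We exclude the trivial case $\bar M=0$.

### B. Analog Over-the-Air Aggregation

The server receives

$$
y=\sum_{n=1}^Nc_ng_n+\xi,\qquad \xi\sim\mathcal N(0,\sigma_z^2\mathbf I),\quad\sigma_z\ge0, \tag{2}
$$

and updates the model with $y/N$. The real gains $c_n$ are i.i.d. copies of a variable $c$ with mean $\mu_c$ and variance $\sigma_c^2$, and the server does not observe them. Gains, noise, and gradients are mutually independent.

**Assumption 2 (Fading).** *We have $\mathbb Ec^4<\infty$. Moreover, for some $c_0\in\mathbb R$ and $p_0,\rho>0$, the law of $c$ dominates $p_0$ times Lebesgue measure on $[c_0-2\rho,c_0+2\rho]$.*

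Rayleigh and Nakagami fading, the two models simulated in [1], satisfy this assumption. So do Rician and log-normal fading.

All gradients lie in the range of $\bar M$ almost surely, and the component of $y$ orthogonal to it is independent noise. We discard that component and identify the range with $\mathbb R^d$. Thus $d$ is the rank of $\bar M$, which may be smaller than the model size. Set

$$
\Sigma_n=\operatorname{Cov}(c_ng_n)=\mu_c^2K_n+\sigma_c^2M_n,\qquad
\Sigma=\operatorname{Cov}(y)=\sigma_z^2\mathbf I+\sum_n\Sigma_n. \tag{3}
$$

Assumption 2 gives $\sigma_c>0$, so $\Sigma$ is invertible.

### C. Performance Metric

The leakage of client $n$ is $I(g_n;y)$. Averaging it over the earlier aggregates and maximizing over $n$ gives the metric of [1].

More generally, a *secret of client $n$* is a random variable $S$ such that $(S,g_n)$ is independent of the other gradients, the gains, and the noise. Its *solo leakage* $I^0(S)=I(S;c_ng_n+\xi)$ is what it would leak if the client transmitted alone. Data processing and the Gaussian maximum-entropy bound give

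$$
I(S;y)\le I^0(S)\le I_n^0:=I^0(g_n)\le\min\Big\{H(g_n),\ \tfrac12\log\det\big(\mathbf I+\Sigma_n/\sigma_z^2\big)\Big\}. \tag{4}
$$

The first entry of the minimum applies to discrete gradients, and the second when $\sigma_z>0$.

## III. Analysis

This section states the leakage formula, explains the mechanism behind it, and examines its consequences and limits. All proofs are collected in the Appendix.

### A. Mutual Information

For a secret $S$ of client $n$, define

$$
\lambda(S)=\frac{\mu_c^2}{2}\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}(\mathbb E[g_n\mid S])\big),\qquad
\lambda_n:=\lambda(g_n)=\frac{\mu_c^2}{2}\operatorname{tr}(\Sigma^{-1}K_n). \tag{5}
$$

Let $u_n=\Sigma^{-1/2}c_ng_n$. The size of individual signals relative to the aggregate is measured by

$$
\beta=\max\bigg\{\Big\|\sum_{n=1}^N\mathbb E\big[\|u_n\|^2u_nu_n^\top\big]\Big\|,\ \max_n\big(\mathbb E\|u_n\|^4\big)^{1/2}\bigg\}. \tag{6}
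$$

For comparable clients, $\beta=O(d/N)$; see Corollary 1.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on the fading law, with the following property. If*

$$
\beta\log(N+d)\le1/C, \tag{7}
$$

*then every secret $S$ of every client satisfies*

$$
\big|I(S;y)-\lambda(S)\big|\le C\beta^2+e^{-1/(C\beta)}\,I^0(S). \tag{8}
$$

*In particular, $|I(g_n;y)-\lambda_n|\le C\beta^2+e^{-1/(C\beta)}I_n^0$ for all $n$.*

*Proof:* Given in Appendix A. ∎

To compare (8) with (1), put $\kappa=\mu_c^2/(\mu_c^2+\sigma_c^2)<1$. Since $K_n\preceq M_n$, we have $\mu_c^2K_n\preceq\kappa\Sigma_n$. Applying $x\le-\log(1-x)$ to eigenvalues gives

$$
\lambda_n\le\frac\kappa2\operatorname{tr}(\Sigma^{-1}\Sigma_n)\le\frac\kappa2\log\frac{\det\Sigma}{\det(\Sigma-\Sigma_n)}. \tag{9}
$$

For diagonal covariances and $n=N$, the last expression is $\kappa$ times the second term of (1). The first term of (1) is replaced by the remainder in (8), and (8) also bounds the leakage from below.

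**Remark 1.** *By (4), the signal-to-noise ratio enters the last term of (8) only through a logarithm, which is multiplied by an exponentially small factor. For gradients with finitely many values, that term stays bounded at $\sigma_z=0$.*

### B. Masking by Fading

The theorem rests on three lemmas, in which we assume its hypotheses. Relabel the clients so that $S$ belongs to client $N$, and write

$$
\Sigma^{-1/2}y=u_N+W,\qquad W=\sum_{n<N}u_n+z,\qquad z=\Sigma^{-1/2}\xi .
$$

Let $X$ be a random vector with a positive density $p$, and put $L_v(x)=p(x-v)/p(x)$. We call $X$ *regular* if

$$
\|L_v(X)-1\|_4\le C\|v\|\ \text{ for }\|v\|\le1,\qquad
D(X+v\|X)\le C(\|v\|^2+\|v\|^4)\ \text{ for all }v. \tag{10}
$$

The interference $W$ need not have a density. However, with high probability, any short shift of $W$ can be produced by small changes of many gains and of the noise.

**Lemma 1.** *On an extended probability space there are a regular vector $\widetilde W$ and an event $\mathcal B$ with $\mathbb P(\mathcal B)\le e^{-1/(C\beta)}$ such that $\widetilde W=W$ outside $\mathcal B$. The triple $(W-z,\widetilde W-z,1_{\mathcal B})$ is independent of $(S,u_N,z)$.*

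In the next two lemmas, $\widetilde W$ is the vector constructed in the proof of Lemma 1. Its likelihood ratios are almost linear.

**Lemma 2.** *Let $w=\widetilde W-\mathbb E\widetilde W$ and $\Gamma=\operatorname{Cov}(w)$. For all $v$,*

$$
\|\Gamma-\mathbf I\|\le C\beta,\qquad\|v^\top w\|_4\le C\|v\|,\qquad|\mathbb E(v^\top w)^3|\le C\sqrt\beta\,\|v\|^3. \tag{11}
$$

*For $\|v\|\le1$, the likelihood ratio of $\widetilde W$ satisfies*

$$
\|L_v(\widetilde W)-1-v^\top w\|_2\le C(\|v\|^2+\beta). \tag{12}
$$

Consequently, a weak signal is visible, to leading order, only through its mean.

**Lemma 3.** *If $V$ is independent of $\widetilde W$ and has a finite fourth moment, then*

$$
\Big|D(\widetilde W+V\|\widetilde W)-\tfrac12\|\mathbb EV\|^2\Big|\le C\big(\beta^2+\mathbb E\|V\|^4\big). \tag{13}
$$

*Proofs:* Given in Appendices B, C, and D. ∎

**Remark 2.** *Several tools are borrowed. Lemma 1 uses Nummelin's splitting, as do Bally, Caramellino, and Poly [15]; here only the scalar gain is split, since the vector summands may be singular. Distributing a shift among summands goes back to Stam [16]. Lemma 2 uses truncated exchangeable pairs and the fourth-moment matrix in (6), as does Bonis [17]. There the smoothing comes from added Gaussian noise, whereas here three groups of clients smooth one another.*

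### C. Effects of Scaling Up

*1) Leakage in One Round:* Call the clients *$b$-comparable*, for some $b\ge1$, if

$$
\mathbb E(v^\top g_n)^4\le b\,(v^\top\bar Mv)^2\quad\text{for all }v\text{ and }n. \tag{14}
$$

Their means, covariances, ranks, and supports may all differ.

**Corollary 1.** *Under Assumptions 1 and 2, $b$-comparable clients satisfy $\beta\le Cbd/N$ and $\lambda_n\le Cbd/N$. If $N\ge Cbd\log(2bd+I_n^0)$, then*

$$
\Big|I(g_n;y)-\frac{\mu_c^2}{2}\operatorname{tr}(\Sigma^{-1}K_n)\Big|\le C\Big(\frac{bd}{N}\Big)^2. \tag{15}
$$

*Proof:* Given in Appendix E. ∎

Summing the first inequality of (9) gives $\sum_n\lambda_n\le\kappa d/2$. To leading order, the clients therefore share a total leakage that does not grow with $N$.

*2) Leakage Over Many Rounds:* Theorem 1 allows the other gradients to be deterministic. We may therefore reveal the other datasets to the server, which restores independence when data are reused.

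**Corollary 2.** *Let independent datasets be reused for $T$ rounds from a fixed initial model, with fresh mini-batch randomness, gains, and noise in each round. Suppose that the gradients have finite fourth moments and that Assumption 2 holds. For the secret $S=\mathcal D_n$ in round $t$, let $\lambda^{(t)}$, $\beta_t$, and $I^{0,(t)}$ be $\lambda(S)$, $\beta$, and $I^0(S)$, computed conditionally on $y_1,\dots,y_{t-1}$ and all other datasets. Put*

$$
\varepsilon_t=\lambda^{(t)}+C\beta_t^2+e^{-1/(C\beta_t)}I^{0,(t)}
$$

*when (7) holds, and $\varepsilon_t=I^{0,(t)}$ otherwise. Then $I(\mathcal D_n;y_1,\dots,y_T)\le\sum_{t=1}^T\mathbb E\varepsilon_t$.*

*Proof:* Given in Appendix F. ∎

### D. Are the Conditions Necessary?

Our results have three features that (1) lacks: an assumption on the fading, a lower bound on $N$, and the solo leakage. Each is needed in some form, and the order $\beta^2$ is attained.

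**Theorem 2.** *In (b)–(d), the clients are i.i.d., the fading is Rayleigh, and $\sigma_z=0$.*

*(a) Let $c_n\equiv1$, $d=1$, and $\sigma_z\le1/4$. Let $g_N$ be uniform on $\{0,1\}$ and the other gradients uniform on $\{0,2\}$. Then $\beta=O(1/N)$ and $I_N^0\le\log2$, but $I(g_N;y)\ge1/2$ for every $N$.*

*(b) Let $g_n$ be uniform on $\{-1,1\}^d$. Then (14) holds with $b=3$, but $I(g_N;y)\ge(d-N)\log2$.*

*(c) Let $d=2$. Let $g_n$ be zero with probability $1/2$, and otherwise uniform on the vertices of a regular $k$-gon on the unit circle, $k\ge3$. Then $\lambda_N$ and $\beta=\Theta(1/N)$ do not depend on $k$, while $I_N^0\ge\frac12\log k$ and $I(g_N;y)\ge2^{1-N}I_N^0-\log2$.*

*(d) Let $N\ge d\ge2$, let $g_n$ be uniform on the $2d$ signed coordinate vectors, and let $S$ be the position of the nonzero entry of $g_N$. Then $\lambda(S)=0$, $\beta=\Theta(d/N)$, and $I(S;y)\ge\beta^2/C$.*

*Proof:* Given in Appendix G. ∎

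Part (a) describes ideal power control. It shows that (1), read with a constant independent of $N$, does not follow from moment conditions alone. Part (b) with $N=\lfloor d/2\rfloor$ violates (15) for large $d$, so the number of clients in Corollary 1 is optimal in $d$ up to the logarithm. Letting $k\to\infty$ in (c) shows that the coefficient of $I^0(S)$ in (8) cannot be smaller than $e^{-O(1/\beta)}$. Letting $N\to\infty$ in (d) shows that $\beta^2$ cannot be replaced by $o(\beta^2)$.

## IV. Worked Examples

We evaluate (5) in closed form for three systems.

### A. Identical Clients

Suppose that the clients are i.i.d. with mean $m$, and that $\sigma_z=0$. Then $\Sigma=N(\mathbb Ec^2K_1+\sigma_c^2mm^\top)$. Taking the trace of $\Sigma^{-1}\Sigma$ gives

$$
\lambda_n=\frac{\kappa(d-\vartheta)}{2N},\qquad\vartheta=N\sigma_c^2\,m^\top\Sigma^{-1}m\in[0,1]. \tag{16}
$$

Rayleigh fading has $\kappa=\pi/4$. Under the conditions of Corollary 1, centered gradients thus leak $\pi d/(8N)+O(b^2d^2/N^2)$ nats. The second term of (1) alone exceeds $d/(2N)$ in this case.

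### B. Separate Populations

Suppose that population $k$ consists of $N_k$ i.i.d. centered clients whose gradients span a subspace of dimension $d_k$. If these subspaces are orthogonal and $\sigma_z=0$, a member of population $k$ has $\lambda_n=\kappa d_k/(2N_k)$. Only clients that transmit in the same directions provide cover.

### C. Power Control

Take the gradients of Theorem 2(a). With unit gains, client $N$ leaks at least half a nat at every system size. With unknown Rayleigh gains, Theorem 1 gives

$$
I(g_N;y)=\frac{\pi}{8(8-\pi)N}+O(N^{-2}).
$$

Inverting the channel can therefore multiply the leakage by a factor of order $N$.

## V. Conclusion

We determined the leakage of over-the-air aggregation up to a remainder of optimal order, for heterogeneous gradients with finite fourth moments. Unknown fading has two roles. It erases the arithmetic structure that could single out a client, and it reduces the leading term by the factor $\kappa$.

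The guarantee is an average-case one, and it does not cover a server that learns the instantaneous gains. We have not determined the leakage when $N$ is proportional to $d$, nor whether the logarithm in (7) can be removed.

## VI. Appendix

Rescaling $c_n$ and $g_n$ by reciprocal constants changes neither side of (8), so we assume $\mathbb Ec^2=1$. By (7), we may take $\beta$ smaller than any fixed constant.

### A. Proof of Theorem 1

We may assume $I^0(S)<\infty$. Let $\eta=\mathbb P(\mathcal B)$, and let $X$ be either $W$ or $\widetilde W$. Since $1_{\mathcal B}$ is independent of $S$,

$$
I(S;u_N+X\mid1_{\mathcal B})=I(S;u_N+X,1_{\mathcal B}),
$$

and this exceeds $I(S;u_N+X)$ by an amount in $[0,h_b(\eta)]$.

Given $\mathcal B^c$, the two choices of $X$ coincide. Given $\mathcal B$, the vector $u_N+X$ is obtained from $u_N+z$ by adding the independent vector $X-z$, so its MI with $S$ lies in $[0,I^0(S)]$. Hence

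$$
\big|I(S;y)-I(S;u_N+\widetilde W)\big|\le h_b(\eta)+\eta I^0(S). \tag{17}
$$

Here $h_b(\eta)\le2\sqrt\eta\le C\beta^2$.

Next, write the MI relative to the law of $\widetilde W$:

$$
I(S;u_N+\widetilde W)=\mathbb E\,D\big(P_{u_N+\widetilde W\mid S}\,\big\|\,P_{\widetilde W}\big)-D(u_N+\widetilde W\|\widetilde W).
$$

Apply Lemma 3 conditionally on $S$ to the first term, and directly to the second. Since $\mathbb E\|u_N\|^4\le\beta^2$, the right side is within $C\beta^2$ of

$$
\tfrac12\mathbb E\big\|\mathbb E[u_N\mid S]\big\|^2-\tfrac12\|\mathbb Eu_N\|^2 .
$$

This equals $\lambda(S)$, because $\mathbb E[u_N\mid S]=\mu_c\Sigma^{-1/2}\mathbb E[g_N\mid S]$. Together with (17), this proves (8). ∎

### B. Proof of Lemma 1

Put $a_n=\Sigma^{-1/2}g_n$ and $\Lambda=\operatorname{Cov}(z)$. From (3), (6), and $\mathbb Ec^4\ge\mathbb Ec^2=1$, we have

$$
\begin{gathered}
\Lambda+\sum_{n\le N}\operatorname{Cov}(u_n)=\mathbf I,\qquad
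\sigma_c^2\,\mathbb E[a_na_n^\top]\preceq\operatorname{Cov}(u_n)\preceq\mathbb E[a_na_n^\top],\\
\sum_{n\le N}\mathbb E\big[\|a_n\|^2a_na_n^\top\big]\preceq\beta\mathbf I,\qquad\mathbb E\|a_n\|^2\le\beta .
\end{gathered}\tag{18}
$$

Both $\|L_v(X)-1\|_4^4$ and $D(X+v\|X)$ are $f$-divergences between the laws of $X+v$ and $X$. They are jointly convex and obey data processing. Hence (10) is preserved by mixtures and by adding an independent vector.

*Step 1: A scalar density.* Let $\zeta_0$ have density $q_0(x)\propto(1-x^2)_+^8$. Let $\zeta=\zeta_0+\sqrt\beta\,\gamma$, where $\gamma$ is an independent standard Gaussian. Denote the density of $\zeta$ by $q=e^{-\phi}$, and put $q_t=q(\cdot-t)$ and $\ell_t=q_t/q$. We claim that

$$
\|\ell_t(\zeta)-1\|_4\le C|t|e^{3t^2/\beta},\qquad D(\zeta+t\|\zeta)\le Ct^2(1+t^2/\beta). \tag{19}
$$

The score $s_0(x)=-q_0'(x)/q_0(x)=16x/(1-x^2)$ has a finite eighth moment under $q_0$. Since $\phi'(\zeta)=\mathbb E[s_0(\zeta_0)\mid\zeta]$, we get $\|\phi'(\zeta)\|_8\le C$. Data processing from the Gaussian summand gives $\int q\ell_t^7\le e^{21t^2/\beta}$. As $\partial_t\ell_t(x)=\ell_t(x)\phi'(x-t)$, Cauchy–Schwarz yields

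$$
\int q\,|\partial_t\ell_t|^4=\int q_t\,\ell_t^3\,\phi'(\cdot-t)^4\le\Big(\int q\ell_t^7\Big)^{1/2}\|\phi'(\zeta)\|_8^4\le Ce^{12t^2/\beta}.
$$

Taking fourth roots and integrating in $t$ proves the first bound in (19).

For the second, $\phi''\ge0$, because a convolution of log-concave densities is log-concave. Also,

$$
\phi''(x)=\beta^{-1}-\beta^{-2}\operatorname{Var}(\zeta_0\mid\zeta=x)\le\beta^{-1}.
$$

Let $J=\int q\phi''=\int q(\phi')^2\le C$. Then $\int(\sqrt{q_t}-\sqrt q)^2\le t^2\int((\sqrt q)')^2=Jt^2/4$. The function $k(t)=D(\zeta+t\|\zeta)=\mathbb E[\phi(\zeta+t)-\phi(\zeta)]$ has $k(0)=k'(0)=0$. Since $q_t\le2q+2(\sqrt{q_t}-\sqrt q)^2$,

$$
k''(t)=\int q_t\phi''\le2J+\frac{Jt^2}{2\beta}.
$$

Integrating twice completes the proof of (19).

*Step 2: Splitting the gains.* We have $\mathbb P(|\zeta|>2)\le2e^{-1/(2\beta)}\le1/2$. So the law $\nu_1$ of $c_0+\rho\zeta$, conditioned on $|\zeta|\le2$, has density at most $2\max q_0/\rho$. It is supported on the interval in Assumption 2. With $\alpha=\min\{1/2,\ p_0\rho/(2\max q_0)\}$, the law of $c$ therefore equals $\alpha\nu_1+(1-\alpha)\nu_0$ for some probability law $\nu_0$.

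For $n<N$, draw independently $\chi_n\sim\operatorname{Bernoulli}(\alpha)$, $\zeta_n\sim q$, $c_n'\sim\nu_0$, and $c_n''\sim\nu_1$. Define

$$
\tilde c_n=\chi_n(c_0+\rho\zeta_n)+(1-\chi_n)c_n'.
$$

Set $c_n=c_n''$ if $\chi_n=1$ and $|\zeta_n|>2$, and $c_n=\tilde c_n$ otherwise. Then $c_n$ has the correct law, $\mathbb P(c_n\ne\tilde c_n)\le2e^{-1/(2\beta)}$, and $\mathbb E\tilde c_n^4\le C$.

*Step 3: Three groups.* For a partition $A_1,A_2,A_3$ of $[N-1]$, define

$$
A_j'=\{n\in A_j:\chi_n=1,\ \|a_n\|^2\le4\beta\},\qquad B_j=\frac\Lambda3+\sum_{n\in A_j'}a_na_n^\top .
$$

Let $\mathcal B_j$ be the event that the least eigenvalue of $B_j$ is below $\alpha/12$.

First assign the clients to groups independently and uniformly. By (18), $\sum_n\mathbb E[a_na_n^\top1\{\|a_n\|^2>4\beta\}]\preceq\mathbf I/4$ and $\operatorname{Cov}(u_N)\preceq\beta\mathbf I$. Hence

$$
\mathbb EB_j\succeq\frac\alpha3\Big(1-\beta-\frac14\Big)\mathbf I\succeq\frac\alpha6\mathbf I .
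$$

We use the matrix Chernoff bound [18, Theorem 1.1] in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their expected sum has least eigenvalue $\mu$, then their sum has least eigenvalue at most $\mu/2$ with probability at most $de^{-\mu/(8R)}$.

Divide $\Lambda/3$ into deterministic pieces of norm at most $R=4\beta$. We obtain $\sum_j\mathbb P(\mathcal B_j)\le3de^{-\alpha/(192\beta)}$. By averaging, some deterministic partition satisfies the same bound, and we fix it.

Write $z=z_1+z_2+z_3$ with independent $z_j\sim\mathcal N(0,\Lambda/3)$. Let $\omega_1,\omega_2,\omega_3$ be further independent standard Gaussian vectors. Define

$$
x_n=\tilde c_na_n,\qquad X_j=\sum_{n\in A_j}x_n+z_j,\qquad\widetilde X_j=X_j+1_{\mathcal B_j}\omega_j,\qquad\widetilde W=\sum_{j=1}^3\widetilde X_j .
$$

The three vectors $\widetilde X_j$ are independent. Let $\mathcal B$ be the union of the events $\mathcal B_j$ and $\{c_n\ne\tilde c_n\}$, $n<N$. Then $\widetilde W=W$ outside $\mathcal B$, and the independence claimed in the lemma holds by construction. If the constant in (7) is large enough,

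$$
\eta:=\mathbb P(\mathcal B)\le3(N+d)e^{-\alpha/(192\beta)}\le e^{-\alpha/(384\beta)}\le C\beta^4 .
$$

*Step 4: Each $\widetilde X_j$ is regular.* Condition on $(a_n,\chi_n,c_n')_{n\in A_j}$, which determines $\mathcal B_j$. On $\mathcal B_j$, the vector $\widetilde X_j$ has an independent standard Gaussian summand and is therefore regular.

Outside $\mathcal B_j$, it has a Gaussian summand with covariance at least $\beta B_j$, so its density is positive. Write $z_j=(\Lambda/3)^{1/2}\omega$ with $\omega$ standard Gaussian. Given $v$, put

$$
t_n=\rho^{-1}a_n^\top B_j^{-1}v\quad(n\in A_j'),\qquad t_0=(\Lambda/3)^{1/2}B_j^{-1}v .
$$

Shifting each $\zeta_n$ by $t_n$ and $\omega$ by $t_0$ shifts $\widetilde X_j$ by exactly $v$. Moreover,

$$
\|t_0\|^2+\rho^2\sum_{n\in A_j'}t_n^2=v^\top B_j^{-1}v\le C\|v\|^2,\qquad t_n^2\le C\beta\|v\|^2 . \tag{20}
$$

Additivity of relative entropy, data processing, (19), and (20) give the second bound in (10).

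For the first bound, let $\|v\|\le1$. The likelihood ratio of the shifted variables is a product of independent mean-one factors $F_i$. Put $\epsilon_i=\|F_i-1\|_4$. The Gaussian factor has $\epsilon_i\le C\|t_0\|$, so (19) and (20) give $\sum_i\epsilon_i^2\le C\|v\|^2$.

If $\mathbb E[Z\mid Y]=0$, expanding $(Y+Z)^4$ and using Hölder's inequality shows that $\|Y+Z\|_4^2\le\|Y\|_4^2+4\|Z\|_4^2$. Apply this with $Y=F_1\cdots F_{i-1}-1$ and $Z=(1+Y)(F_i-1)$. The norms $m_i=\|F_1\cdots F_i-1\|_4$ then satisfy

$$
1+m_i^2\le(1+m_{i-1}^2)(1+8\epsilon_i^2).
$$

Thus $\|\prod_iF_i-1\|_4^2\le e^{C\|v\|^2}-1\le C\|v\|^2$, and data processing gives the first bound in (10).

Removing the conditioning shows that each $\widetilde X_j$ is regular. So is their sum $\widetilde W$. ∎

### C. Proof of Lemma 2

*Step 1: Moments.* By (18) and $\mathbb E\tilde c_n^4\le C$,

$$
\sum_{n<N}\mathbb E[x_nx_n^\top]\preceq C\mathbf I,\qquad\sum_{n<N}\mathbb E[\|x_n\|^2x_nx_n^\top]\preceq C\beta\mathbf I,\qquad\mathbb E\|x_n\|^2\le C\beta . \tag{21}
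$$

The first two moments of $\tilde c_n$ and $c_n$ differ by at most $C\,\mathbb P(c_n\ne\tilde c_n)^{1/2}\le C\beta$. Hence $\operatorname{Cov}(x_n)-\operatorname{Cov}(u_n)$ lies between $\pm C\beta\,\mathbb E[a_na_n^\top]$. Since

$$
\Gamma=\Lambda+\sum_{n<N}\operatorname{Cov}(x_n)+\sum_j\mathbb P(\mathcal B_j)\mathbf I,
$$

(18) gives $\|\Gamma-\mathbf I\|\le C\beta$.

For a unit vector $v$, the variables $s_n=v^\top(x_n-\mathbb Ex_n)$ are independent and centered. By (21), $\sum\mathbb Es_n^2\le C$ and $\sum\mathbb Es_n^4\le C\beta$, so $\sum\mathbb E|s_n|^3\le C\sqrt\beta$. Therefore $\sum s_n+v^\top z$ has fourth moment at most $C$, and third moment at most $C\sqrt\beta$ in absolute value. It differs from $v^\top w$ by $\sum_j1_{\mathcal B_j}v^\top\omega_j$, whose $L^4$ norm is at most $C\eta^{1/4}\le C\beta$. This proves (11).

*Step 2: From a shift to a derivative.* Fix $\|v\|\le1$ and a smooth, compactly supported $f$ with $|f|\le1$. If $X$ is regular, then for a unit vector $e$ and $0<t\le1$,

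$$
|\mathbb Ef(x+X+te)-\mathbb Ef(x+X)|=|\mathbb E[(L_{te}(X)-1)f(x+X)]|\le Ct\,\|f(x+X)\|_2 .
$$

Letting $t\to0$ gives $\|\mathbb E\nabla f(x+X)\|\le C\|f(x+X)\|_2$. By conditioning and Cauchy–Schwarz, every pair of random vectors $(r,U)$ independent of $X$ satisfies

$$
|\mathbb E[r^\top\nabla f(U+X)]|\le C\|r\|_2\,\|f(U+X)\|_2 . \tag{22}
$$

Let $L^{(2)}$ denote the likelihood ratio of $\widetilde X_2$. Then

$$
\mathbb Ef(\widetilde W+v)-\mathbb Ef(\widetilde W)-v^\top\mathbb E\nabla f(\widetilde W)=\int_0^1\mathbb E\big[(L^{(2)}_{tv}(\widetilde X_2)-1)\,v^\top\nabla f(\widetilde W)\big]\,dt. \tag{23}
$$

By (10), and (22) with $X=\widetilde X_3$, this is at most $C\|v\|^2\|f(\widetilde W)\|_2$ in absolute value.

*Step 3: Integration by parts for one group.* Put $W'=X_1+\widetilde X_2+\widetilde X_3$. For $n\in A_1$, let $x_n'$ be an independent copy of $x_n$, and define

$$
\Delta_n=x_n'-x_n,\qquad e_n=1\{\|\Delta_n\|\le1\},\qquad\delta_n=\int_0^1\big(L^{(2)}_{t\Delta_n}(\widetilde X_2)-1\big)\,dt .
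$$

All sums in this step run over $A_1$. By (21), $\sum\mathbb E[\Delta_n\Delta_n^\top]\preceq C\mathbf I$ and

$$
Q:=\sum\mathbb E\big[(v^\top\Delta_n)^2\|\Delta_n\|^2\big]\le8\sum\mathbb E\big[(v^\top x_n)^2(\|x_n\|^2+\mathbb E\|x_n\|^2)\big]\le C\beta\|v\|^2 .
$$

Since $x_n'$ is independent of $W'$, we have $\mathbb E[v^\top(x_n-\mathbb Ex_n)f(W')]=-\mathbb E[(v^\top\Delta_n)f(W')]$. Exchanging $x_n$ and $x_n'$ sends $(\Delta_n,W')$ to $(-\Delta_n,W'+\Delta_n)$. Therefore

$$
\begin{aligned}
-\mathbb E[e_n(v^\top\Delta_n)f(W')]&=\tfrac12\mathbb E\big[e_n(v^\top\Delta_n)\big(f(W'+\Delta_n)-f(W')\big)\big]\\
&=\tfrac12\mathbb E\big[e_n(v^\top\Delta_n)(1+\delta_n)\,\Delta_n^\top\nabla f(W')\big].
\end{aligned}
$$

For the second equality, write the increment as $\int_0^1\Delta_n^\top\nabla f(W'+t\Delta_n)\,dt$ and absorb the shift $t\Delta_n$ into $\widetilde X_2$.

Gaussian integration by parts gives $\mathbb E[v^\top z_1f(W')]=v^\top(\Lambda/3)\mathbb E\nabla f(W')$. Also, $\operatorname{Cov}(X_1)=\Lambda/3+\frac12\sum\mathbb E[\Delta_n\Delta_n^\top]$. Adding these identities, we obtain

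$$
\begin{aligned}
&\mathbb E[v^\top(X_1-\mathbb EX_1)f(W')]-v^\top\operatorname{Cov}(X_1)\,\mathbb E\nabla f(W')\\
&\qquad=-\mathbb E[r_0f(W')]+\tfrac12\mathbb E[(r_1+r_2)^\top\nabla f(W')],
\end{aligned}\tag{24}
$$

where

$$
\begin{aligned}
r_0&=\sum(1-e_n)\,v^\top\Delta_n,\\
r_1&=\sum\Big(e_n(v^\top\Delta_n)\Delta_n-\mathbb E[(v^\top\Delta_n)\Delta_n]\Big),\\
r_2&=\sum e_n\delta_n(v^\top\Delta_n)\Delta_n .
\end{aligned}
$$

We show that each has second moment at most $CQ$. For scalar random variables $b_n$, testing against a unit vector and applying Cauchy–Schwarz gives

$$
\Big\|\sum\mathbb E[b_n\Delta_n]\Big\|^2\le\Big\|\sum\mathbb E[\Delta_n\Delta_n^\top]\Big\|\sum\mathbb Eb_n^2\le C\sum\mathbb Eb_n^2 . \tag{25}
$$

- The summands of $r_0$ are independent and symmetric, and $1-e_n\le\|\Delta_n\|^2$. Hence $\mathbb Er_0^2\le Q$.
- Independence gives $\mathbb E\|r_1-\mathbb Er_1\|^2\le Q$. Applying (25) with $b_n=(1-e_n)v^\top\Delta_n$ gives $\|\mathbb Er_1\|^2\le CQ$.
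- For $r_2$, take $b_n=e_n\delta_nv^\top\Delta_n$. Given $\widetilde X_2$, the vectors $b_n\Delta_n$ are independent, $\|b_n\Delta_n\|\le|b_n|$, and the laws of the $\Delta_n$ are unchanged. Splitting into conditional variance and conditional mean, and using (25) for the latter, gives $\mathbb E\|r_2\|^2\le C\sum\mathbb Eb_n^2$. By (10), $e_n\mathbb E[\delta_n^2\mid\Delta_n]\le C\|\Delta_n\|^2$. Hence $\mathbb E\|r_2\|^2\le CQ$.

The pair $(r_1+r_2,\ X_1+\widetilde X_2)$ is independent of $\widetilde X_3$. By Cauchy–Schwarz and (22), the absolute value of (24) is at most $C\sqrt\beta\,\|v\|\,\|f(W')\|_2$.

*Step 4: Adding the groups.* The function $F(x)=\mathbb Ef(x+\widetilde X_2+\widetilde X_3)$ satisfies $|F|\le1$ and, by (22), $\|\nabla F\|\le C$. The left side of (24) equals

$$
\mathbb E[v^\top(X_1-\mathbb EX_1)F(X_1)]-v^\top\operatorname{Cov}(X_1)\,\mathbb E\nabla F(X_1).
$$

The vectors $X_1$ and $\widetilde X_1$ agree outside $\mathcal B_1$ and have the same mean. Their covariances have norm at most $C$ and differ by $\mathbb P(\mathcal B_1)\mathbf I$. So replacing $X_1$ by $\widetilde X_1$ changes the last display by at most $C\sqrt\eta\le C\beta^2$. In addition, $\|f(W')\|_2\le\|f(\widetilde W)\|_2+\sqrt\eta$.

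Repeat the argument for the other two groups and add the results:

$$
\big|\mathbb E[(v^\top w)f(\widetilde W)]-v^\top\Gamma\,\mathbb E\nabla f(\widetilde W)\big|\le C\sqrt\beta\,\|v\|\,\|f(\widetilde W)\|_2+C\beta^2 .
$$

By (11) and (22), replacing $\Gamma$ by $\mathbf I$ costs at most $C\beta\|f(\widetilde W)\|_2$. Let $R=L_v(\widetilde W)-1-v^\top w$. Combining with (23) and $2\sqrt\beta\|v\|\le\beta+\|v\|^2$, we get

$$
|\mathbb E[Rf(\widetilde W)]|\le C(\|v\|^2+\beta)\,\|f(\widetilde W)\|_2+C\beta^2 . \tag{26}
$$

By (10) and (11), $\|R\|_4\le C\|v\|$. So (26) extends by $L^2$ approximation to all Borel $f$ with $|f|\le1$. Choose $f(\widetilde W)=R\,1\{|R|\le1\}$, which is possible because $R$ is a function of $\widetilde W$. The left side of (26) is then $\|f(\widetilde W)\|_2^2$, whence $\|f(\widetilde W)\|_2\le C(\|v\|^2+\beta)$. Finally, $\mathbb E[R^21\{|R|>1\}]\le\mathbb ER^4\le C\|v\|^4$. This proves (12). ∎

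### D. Proof of Lemma 3

Put $m=\mathbb EV$, $\theta=(\beta^2+\mathbb E\|V\|^4)^{1/2}$, and $D_V=D(\widetilde W+V\|\widetilde W)$. If $\mathbb E\|V\|^4\ge1/2$, convexity and (10) give $D_V\le C\theta^2$. Since also $\|m\|^2\le C\theta^2$, (13) follows.

Assume now that $\mathbb E\|V\|^4<1/2$. Then $\beta\le\theta\le1$ and $\|m\|^2\le\theta$.

*Lower bound.* We use $\psi(s)=\log(1+s+s^2/2)$, a function familiar from Catoni's mean estimator [19]. Taylor's formula for $|s|\le1$, and the bound $\psi\ge-\log2$ elsewhere, show that $\psi(s)\ge s-s^3/6-Cs^4$ for all $s$. The variational inequality $D(P\|P')\ge\mathbb E_P\tau-\mathbb E_{P'}e^\tau+1$ gives

$$
D_V\ge\mathbb E\psi(m^\top w+m^\top V)-\tfrac12m^\top\Gamma m .
$$

The argument of $\psi$ has mean $\|m\|^2$. By (11), its fourth moment is at most $C\theta^2$. Its third moment is

$$
\mathbb E(m^\top w)^3+3(m^\top\Gamma m)\|m\|^2+\mathbb E(m^\top V)^3,
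$$

which is at most $C\theta^2$ in absolute value, again by (11). Since $m^\top\Gamma m\le\|m\|^2+C\theta^2$, we obtain $D_V\ge\frac12\|m\|^2-C\theta^2$.

*Upper bound.* Let $V_1$ have the law of $V$ given $\|V\|\le1$, and put $m_1=\mathbb EV_1$. Since $\mathbb P(\|V\|>1)\le\mathbb E\|V\|^4<1/2$, we have $\mathbb E\|V_1\|^4\le2\theta^2$. Also, $m-m_1=\mathbb E[(V-m_1)1\{\|V\|>1\}]$ has norm at most $2\theta^2$. Convexity and (10) give $D_V\le D_{V_1}+C\theta^2$. It therefore suffices to show that $D_{V_1}\le\frac12\|m_1\|^2+C\theta^2$.

Define

$$
h=\int L_v(\widetilde W)\,P_{V_1}(dv)-1,\qquad\ell=m_1^\top w .
$$

Then $1+h$ is the likelihood ratio of $\widetilde W+V_1$ to $\widetilde W$, so $\mathbb Eh=0$ and $\mathbb E[h\ell]=\|m_1\|^2$. Minkowski's inequality and (10)–(12) give

$$
\|h\|_4+\|\ell\|_4\le C\sqrt\theta,\qquad\|h-\ell\|_2\le C\theta .
$$

Using (11) once more,

$$
\begin{aligned}
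\mathbb Eh^2&=2\mathbb E[h\ell]-\mathbb E\ell^2+\mathbb E(h-\ell)^2\le\|m_1\|^2+C\theta^2,\\
|\mathbb Eh^3|&\le|\mathbb E\ell^3|+\|h-\ell\|_2\,\|h^2+h\ell+\ell^2\|_2\le C\theta^2 .
\end{aligned}
$$

Since $\log(1+s)\le s-s^2/2+s^3/3$ for $s>-1$,

$$
D_{V_1}=\mathbb E[(1+h)\log(1+h)]\le\mathbb E\Big[h+\frac{h^2}2-\frac{h^3}6+\frac{h^4}3\Big]\le\tfrac12\|m_1\|^2+C\theta^2 .
$$

This completes the proof. ∎

### E. Proof of Corollary 1

Since $\Sigma\succeq N\sigma_c^2\bar M$, (14) gives $\mathbb E(v^\top u_n)^4\le Cb/N^2$ for unit vectors $v$. Expanding $\|u_n\|^2$ in coordinates and applying Cauchy–Schwarz,

$$
\mathbb E[\|u_n\|^2(v^\top u_n)^2]\le Cbd/N^2,\qquad\mathbb E\|u_n\|^4\le Cbd^2/N^2 .
$$

Hence $\beta\le\bar\beta:=Cbd/N$. By (9), $\lambda_n\le\frac12\mathbb E\|u_n\|^2\le\bar\beta$.

Let $C_1$ be the constant of Theorem 1. If the constant in the condition on $N$ is large enough, then $\bar\beta\log(N+d)\le1/C_1$ and $I_n^0\le e^{1/(2C_1\bar\beta)}$. So (7) holds, and the right side of (8) is at most $C_1\bar\beta^2+e^{-1/(2C_1\bar\beta)}\le C\bar\beta^2$. ∎

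### F. Proof of Corollary 2

Let $\mathcal D_{-n}$ denote the other datasets. Their independence from $\mathcal D_n$ and the chain rule give

$$
I(\mathcal D_n;y_1,\dots,y_T)\le\sum_{t=1}^TI(\mathcal D_n;y_t\mid y_1,\dots,y_{t-1},\mathcal D_{-n}).
$$

Under the conditioning in the $t$-th term, the current model is fixed, and each other gradient depends only on its own fresh randomness. Thus Assumption 1 holds and $\mathcal D_n$ is a secret of client $n$. Apply Theorem 1 where (7) holds and (4) elsewhere, and take expectations. ∎

### G. Proof of Theorem 2

The claims about $\beta$, $\lambda$, and $b$ follow directly from (5), (6), and (14). In (b), (c), and (d), the gradients are centered, with $M_n=\mathbf I$, $\mathbf I/4$, and $\mathbf I/d$, respectively.

(a) Round $y$ to the nearest integer and take its parity. This recovers $g_N$ unless $|\xi|\ge1/2$, an event of probability at most $0.046$. Fano's inequality gives $I(g_N;y)\ge\log2-h_b(0.046)>1/2$.

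(b) The span $\mathcal V$ of $g_1,\dots,g_N$ belongs to a finite family of subspaces. Given the gradients, $y$ has a density on $\mathcal V$, so it almost surely avoids every member of the family that does not contain $\mathcal V$. Thus $y$ determines $\mathcal V$. Some projection onto $\dim\mathcal V\le N$ coordinates is injective on $\mathcal V$, so $\mathcal V$ contains at most $2^N$ points of $\{-1,1\}^d$. Hence $H(g_N\mid y)\le N\log2$.

(c) The gain is positive, so $c_Ng_N$ determines $g_N$, and $I_N^0=H(g_N)\ge\frac12\log k$. The event $\mathcal E$ that all other gradients vanish has probability $2^{1-N}$ and is independent of $(c_N,g_N)$. Therefore

$$
I(g_N;y)\ge I(g_N;y\mid1_{\mathcal E})-\log2\ge2^{1-N}I_N^0-\log2 .
$$

(d) Let $P$ be the law of $(S,y)$ and $P'$ the product of its marginals. Put $f=\frac dN\,y_{(S)}^2$, where $y_{(S)}$ is the entry of $y$ in position $S$. Then $\mathbb E_{P'}f=1$ and $\mathbb E_Pf=1+(d-1)/N$.

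Under either law, and given $S$, the variable $y_{(S)}$ is a sum of independent symmetric terms. Their second and fourth moments add up to at most $CN/d$, so $\mathbb Ef^2\le C$. By Cauchy–Schwarz,

$$
(\mathbb E_Pf-\mathbb E_{P'}f)^2\le2(\mathbb E_Pf^2+\mathbb E_{P'}f^2)\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le C\,D(P\|P').
$$

Since $D(P\|P')=I(S;y)$ and $d-1\ge d/2$, the claim follows. ∎
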